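\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\ensuremath{\mathbb R}}

\begin{document}

\title{A Simple Ascending Auction for $GGS(2,M)$ Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Zwi, Lavi and Newman introduced the class $GGS(2,M)$ of monotone submodular valuations in which every set of two or more items is worth the same amount $M$. Their main result is that a Walrasian equilibrium exists when all players share this $M$, and that an ascending auction finds one when the valuations are integral, although the class is not contained in gross substitutes. We give a short proof of both statements by a single argument. It analyzes a variant of the Hungarian method, and needs neither linear programming duality nor the theory of gross substitutes auctions. The auction raises prices at most $M$ times.
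\end{abstract}

\section{Introduction}

An ascending auction starts with all prices at zero and raises them in response to the demands that the players report. Ideally it stops at a Walrasian equilibrium, where each player receives a set that she likes best and no item of positive price is left over. Kelso and Crawford~\cite{KC82} proved that such an equilibrium exists for gross substitutes (GS) valuations, and Gul and Stacchetti~\cite{GS00} gave an ascending auction that reaches it. Gul and Stacchetti also showed that existence fails in every larger class~\cite{GS99}.

This leaves room for classes that are incomparable with GS. Ben-Zwi, Lavi and Newman~\cite{BLN13} found such a class among the submodular valuations. Their class, $GGS(2,M)$, consists of the monotone submodular valuations that give a fixed value $M$ to all sets of at least two items. In this paper we give a simpler proof of their main result.

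\vspace{2mm}
\noindent
{\bf Main Result:} The class $GGS(2,M)$ is submodular and, in general, not contained in GS. If all valuations belong to $GGS(2,M)$, with the same $M$, then a Walrasian equilibrium exists. If in addition the values are integers, as is assumed for the auction in~\cite{BLN13}, then an ascending auction that uses only the players' true demands at the current prices always ends in a Walrasian equilibrium. It raises prices at most $M$ times, and only when the current prices admit no envy-free allocation.
\vspace{3mm}

The original proof, which is the only one we know, has three stages. It first perturbs an optimal dual solution of the welfare linear program to show that it supports an envy-free allocation, using the theorems of Hall and of K\"onig and Egerv\'ary. A second perturbation shows that all items of positive price can be sold. Finally, an auction that calls the Gul--Stacchetti auction as a subroutine is analyzed by comparing its prices with those of the equilibrium. Each stage splits into cases according to the number of cheapest items.

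We replace the three stages by one invariant. As in the Hungarian method~\cite{Kuhn55}, we keep a matching of players to items that they demand, and look at the items that can be reached from the unmatched players. We either raise these items by $1$, or raise them by $2$ and all other items by $1$. Matched players remain satisfied, unmatched items remain cheapest, and unmatched players remain willing to buy any two unmatched items. The auction stops when there are two such items for each such player. Existence of an equilibrium is a consequence of this analysis and is not needed in advance.

Two ingredients come from~\cite{BLN13}. One is the stopping rule. The other is the increase in ratio $2:1$, which appears there as a perturbation of the dual optimum in the proof of Lemma~4.3, though not in the auction. Our contribution is to make it a step of the auction, and to give the invariant that renders the rest of the argument unnecessary. Our auction is therefore not the one of~\cite[Theorem~4.9]{BLN13}. Some change is needed: as printed, that auction can miss the equilibrium with two players and two items (Appendix~\ref{app:example}).

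\subsection{Additional Related Literature}

For unit-demand players, Demange, Gale and Sotomayor~\cite{DGS86} gave an ascending auction based on the Hungarian method. Sankaran~\cite{San94} chose the items to be raised by a search along alternating paths, as we do here. Ben-Zwi~\cite{BZ17} characterized the ascending auctions that find the minimum Walrasian prices for GS valuations, and Murota and Shioura~\cite{MS26} study excess demand auctions through discrete convex analysis. All these results assume a substitutes condition and do not cover $GGS(2,M)$.

Outside GS, Sun and Yang~\cite{SY06} proved existence for a class with complements. Ben-Zwi and Newman~\cite{BN23} give a complexity-theoretic obstacle to efficient ascending auctions for general submodular valuations.

\section{Preliminaries}\label{sec:prelim}

There are $n\geq 1$ players and a set $\Omega$ of $m\geq 1$ items. Player $i$ has a monotone valuation $v_i:2^\Omega\to\R_+$ with $v_i(\emptyset)=0$. For a vector $p\in\R_+^\Omega$ we write $p(S)=\sum_{x\in S}p(x)$, and $1_S$ is the indicator vector of $S$. We write $x$ for $\{x\}$, and a \emph{pair} is a set of two items.

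At prices $p$, the \emph{utility} of $S$ to player $i$ is $u_{i,p}(S)=v_i(S)-p(S)$. Her utility is $u_{i,p}=\max_S u_{i,p}(S)\geq 0$, and she \emph{demands} the sets that attain this maximum. An \emph{allocation} gives the players pairwise disjoint sets. It is \emph{envy-free} at $p$ if every player demands her set. If, moreover, all unallocated items have price zero, then the allocation and $p$ form a \emph{Walrasian equilibrium}.

A valuation is \emph{gross substitutes} if, whenever $S$ is demanded at $p$ and $q\geq p$, some set demanded at $q$ contains $\{x\in S: q(x)=p(x)\}$.

\begin{definition}[$GGS(2,M)$]\label{def:ggs}
Let $M\in\R_+$. A valuation $v$ is in $GGS(2,M)$ if $0\leq v(x)\leq M$ for every item $x$, $v(S)=M$ whenever $|S|\geq 2$, and
\begin{equation}\label{eq:sub}
v(x)+v(y)\geq M \qquad\text{for every pair } \{x,y\}.
\end{equation}
\end{definition}

In~\cite{BLN13} the singleton values are instead taken from a GS valuation $g$ that is at most $M$ on singletons and at least $M$ on larger sets. This is the same class. Such a $g$ is submodular~\cite{GS99}, which gives~\eqref{eq:sub}, and conversely one can take $g$ to be additive.

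The marginal value of an item $x$ is $v(x)$ at the empty set, $M-v(y)$ at another item $y$, and $0$ at larger sets. So~\eqref{eq:sub} says exactly that $v$ is submodular. A member of the class that is not GS is recalled in Appendix~\ref{app:notgs}.

Since all sets of two or more items have the same value, a player who demands such a set demands every pair inside it. For the same reason, if a player demands some pair, then the pairs that she demands are exactly the cheapest ones.

\section{$GGS(2,M)$ valuations}

\subsection{An ascending auction}\label{sec:auction}

In this subsection $M$ and all values are integers. Rational values reduce to this case by a change of the unit of money.

During the auction each player is either \emph{free} or \emph{holds} a set, which is a single item or the empty set. No item is held twice, and an item that nobody holds is \emph{free}. Let $n'$ and $m'$ be the current numbers of free players and free items.

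Draw an arc from each player to every item that she demands as a singleton, and from each held item to its holder. Let $X$ be the set of players, and $R$ the set of items, that can be reached from the free players. The free players themselves are in $X$.

To \emph{shift} along a simple path that starts at a free player, let each player on the path take the item that follows her, in place of what she held. If the path ends at a player, she takes the empty set. The first player ceases to be free, and no player or item becomes free.

\vspace{3mm}
\noindent\textbf{Auction:} Start with $p=0$ and with all players and items free. While $2n'>m'$, compute $X$ and $R$ and use the first rule that applies.
\begin{enumerate}
\item If $R$ contains a free item, shift along a path to it.
\item If a player in $X$ demands the empty set, shift along a path to her.
\item If every set demanded by a player in $X$ meets $R$, raise the prices in $R$ by $1$.
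\item Otherwise, raise the prices in $R$ by $2$ and all other prices by $1$.
\end{enumerate}
When $2n'\leq m'$, give each free player two of the free items, and give every other player the set that she holds.

\begin{theorem}\label{thm:auction}
Let $M$ be an integer and let $v_1,\ldots,v_n$ be integral valuations in $GGS(2,M)$. The auction stops after at most $n$ shifts and $M$ price increases, and its outcome is a Walrasian equilibrium.
\end{theorem}

We first prove two claims about a single round, and then the invariant. Prices and utilities are always integers, so a set that a player does not demand falls short of her utility by at least $1$. The first claim is the only place where the analysis uses submodularity.

\begin{claim}\label{cl:pair}
If a player in $X$ demands a pair $P$, then every player has utility at least $|P\setminus R|$.
\end{claim}
\begin{proof}
Let $i\in X$ demand $P=\{x,y\}$. She demands no singleton outside $R$, so by~\eqref{eq:sub},
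\[
u_{i,p}=M-p(P)\leq u_{i,p}(x)+u_{i,p}(y)\leq 2u_{i,p}-|P\setminus R|.
\]
Hence $M-p(P)\geq |P\setminus R|$, and $M-p(P)$ is the utility of $P$ to every player.
\end{proof}

We treat the two price rules together. Put $\delta=0$ for rule 3 and $\delta=1$ for rule 4, so that prices rise by $d=1_R+\delta 1_\Omega$. Put $c_i=\delta+1$ for $i\in X$, and $c_i=\delta$ for $i\notin X$.

When rule 4 is used, some player in $X$ demands a set disjoint from $R$. This set is not empty, as rule 2 does not apply, and it is not a singleton, by the definition of $R$. So she demands a pair disjoint from $R$. We call this pair $P_0$.

\begin{claim}\label{cl:step}
In a price increase, $u_{i,p+d}\leq u_{i,p}-c_i$ for every player $i$. Consequently, if $i$ demands $T$ at $p$ and $d(T)\leq c_i$, then she demands $T$ at $p+d$.
\end{claim}
\begin{proof}
We must show that for every set $S$,
\begin{equation}\label{eq:step}
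\big(u_{i,p}-u_{i,p}(S)\big)+d(S)\geq c_i .
\end{equation}
Both terms on the left are non-negative. Under rule 3 only $i\in X$ matters, and then either $S$ is not demanded or $S$ meets $R$. So one of the terms is at least $1$.

Under rule 4, Claim~\ref{cl:pair} applied to $P_0$ gives $u_{i,p}\geq 2$, which settles $S=\emptyset$. If $|S|\geq 2$, then $d(S)\geq 2$. If $S=\{x\}$, then $d(x)\geq 1$, which suffices for $i\notin X$. For $i\in X$, either $x\in R$ and $d(x)=2$, or $i$ does not demand $x$ and the first term is at least $1$.

Finally, for $T$ as in the statement, $u_{i,p+d}(T)=u_{i,p}-d(T)\geq u_{i,p}-c_i\geq u_{i,p+d}$.
\end{proof}

If $m=1$, the first round uses rule 1 and no item is free afterwards. So whenever we consider a round that has a free item and does not use rule 1, we have $m\geq 2$, and every cheapest item lies in a cheapest pair.

\begin{lemma}[Invariant]\label{lem:inv}
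Throughout the auction:
\begin{enumerate}
\item[(a)] every player who holds a set demands it;
\item[(b)] every free item is a cheapest item;
\item[(c)] if there is a free item, then every free player demands all cheapest pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
All three statements are true at the start. A shift preserves them, since it changes no price, hands out only demanded sets, and frees nothing. Consider a price increase. As rule 1 does not apply, $R$ contains no free item.

(a) The holder of an item of $R$ is in $X$. So the set $T$ held by a player $i$ has $d(T)\leq c_i$, and Claim~\ref{cl:step} applies.

(b) Free items rise by $\delta$, and no item rises by less.

(c) Suppose that $x$ is a free item. Under rule 3, let $P$ be a cheapest pair containing $x$, which exists by (b). Under rule 4, let $P=P_0$. In both cases $P$ is a cheapest pair before the increase, and $d(P)\leq\delta+1$. Every free player is in $X$ and demands $P$, so by Claim~\ref{cl:step} she still demands $P$ at the new prices. Hence she demands all the pairs that are cheapest at the new prices.
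\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
Each shift lowers $n'$ by one, so there are at most $n$ shifts. Every round has a free player, and she has been free since the start. Her utility was at most $M$ initially, is never negative, and falls by at least $1$ in each price increase by Claim~\ref{cl:step}. So there are at most $M$ price increases.

By (b), any two free items form a cheapest pair. Hence the final allocation is envy-free, by (a) and (c).

It remains to show that unallocated items have price zero. If $2n\leq m$, the auction stops at once with $p=0$. Otherwise we show that $2n'-m'$ never becomes negative. The auction then stops with $2n'=m'$, and all items are allocated.

Each round starts with $2n'-m'\geq 1$. Rule 1 lowers this number by exactly one, and rules 3 and 4 do not change it. So it is enough to show that rule 2 is used only when $m'=0$. Suppose that $x$ is a free item and rule 1 does not apply, so that $x\notin R$. By (b) and (c), a free player demands a pair containing $x$. By Claim~\ref{cl:pair} all utilities are then positive, and nobody demands the empty set.
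\end{proof}

\subsection{Existence of a Walrasian equilibrium}

Theorem~\ref{thm:auction} proves existence for integral valuations. Real valuations follow by rounding.

\begin{theorem}\label{thm:exist}
For every $M\in\R_+$, any valuations $v_1,\ldots,v_n$ in $GGS(2,M)$ have a Walrasian equilibrium.
\end{theorem}
\begin{proof}
For a positive integer $N$, the valuations $\lceil Nv_i\rceil$ are in $GGS(2,\lceil NM\rceil)$, because rounding up is monotone and subadditive. Apply Theorem~\ref{thm:auction} and divide by $N$. This gives an equilibrium, with prices $p_N$, for the valuations $\lceil Nv_i\rceil/N$, which tend to $v_i$. An item of positive price lies in a demanded set, so $p_N\in[0,M+1]^\Omega$. Pass to a subsequence on which the allocation is constant and $p_N$ converges. For a fixed allocation, the equilibrium conditions are weak linear inequalities in the values and the prices, so they hold in the limit.
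\end{proof}

\section{Further Discussion - Witnesses for the price increases}

Ben-Zwi, Lavi and Newman ask that a natural ascending auction consult the valuations only through the current demands, and that it raise prices only when this is needed to reach an envy-free allocation. The first property is clear from the rules. For the second, the vector $d$ is itself a witness that the auction cannot stop.

\begin{observation}
Whenever the auction of Section~\ref{sec:auction} raises prices, the current prices admit no envy-free allocation.
\end{observation}
\begin{proof}
By~\eqref{eq:step}, every set $S$ demanded by player $i$ has $d(S)\geq c_i$. An envy-free allocation would therefore give $\sum_i c_i\leq d(\Omega)$. But $X$ consists of the $n'$ free players and the $|R|$ holders of the items of $R$, so
\[
\sum_i c_i-d(\Omega)=(\delta n+|X|)-(\delta m+|R|)=n'+\delta(n-m).
\]
For $\delta=0$ this is $n'>0$. For $\delta=1$, distinct held items have distinct holders, so $n-n'\geq m-m'$ and the expression is at least $2n'-m'>0$.
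\end{proof}

The final prices need not be the lowest Walrasian prices, and the main result of~\cite{BLN13} does not assert this either. Take two items, $M=2$, and two players with singleton values $(0,2)$ and $(1,1)$. Both our auction and that of~\cite{BLN13} end at prices $(1,1)$, although $(0,1)$ is also Walrasian.

\section{Conclusions}

For $GGS(2,M)$, the Hungarian method with one extra price rule reaches a Walrasian equilibrium for integral valuations, and this proves existence for all valuations in the class. Submodularity enters the analysis through a single inequality, which keeps players from preferring the empty set too early. The argument depends on the fact that the only non-empty sets smaller than a pair are single items, which can be reassigned along paths. It does not answer the question of~\cite{BLN13} about the classes $GGS(k,M)$ with $k\geq 3$, where the common value $M$ starts at sets of size $k$.

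\begin{thebibliography}{99}

\bibitem{BZ17}
O.~Ben-Zwi.
Walrasian's characterization and a universal ascending auction.
\emph{Games and Economic Behavior}, 104:456--467, 2017.

\bibitem{BLN13}
O.~Ben-Zwi, R.~Lavi, and I.~Newman.
Ascending auctions and Walrasian equilibrium.
arXiv:1301.1153, 2013.

\bibitem{BN23}
O.~Ben-Zwi and I.~Newman.
No ascending auction can find equilibrium for submodular valuations.
arXiv:2312.00522, 2023.

\bibitem{DGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{GS99}
F.~Gul and E.~Stacchetti.
Walrasian equilibrium with gross substitutes.
\emph{Journal of Economic Theory}, 87(1):95--124, 1999.

\bibitem{GS00}
F.~Gul and E.~Stacchetti.
The English auction with differentiated commodities.
\emph{Journal of Economic Theory}, 92(1):66--95, 2000.

\bibitem{KC82}
A.~S. Kelso and V.~P. Crawford.
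Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50(6):1483--1504, 1982.

\bibitem{Kuhn55}
H.~W. Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem{MS26}
K.~Murota and A.~Shioura.
Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach.
arXiv:2604.27765, 2026.

\bibitem{San94}
J.~K. Sankaran.
On a dynamic auction mechanism for a bilateral assignment problem.
\emph{Mathematical Social Sciences}, 28(2):143--150, 1994.

\bibitem{SY06}
N.~Sun and Z.~Yang.
Equilibria and indivisibilities: gross substitutes and complements.
\emph{Econometrica}, 74(5):1385--1402, 2006.

\end{thebibliography}

\appendix
\section{Two examples}

\subsection{A valuation in $GGS(2,M)$ that is not GS}\label{app:notgs}

This example is from~\cite{BLN13}. Take three items $a,b,c$ with values $2,2,4$, and $M=4$. At prices $(0,1,2)$ the set $\{a,b\}$ has utility $3$ and is demanded. At prices $(2,1,2)$ the item $c$ has utility $2$, while every set containing $b$ has utility at most $1$. Thus $b$ leaves the demand although only the price of $a$ has risen.

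\subsection{The auction of Ben-Zwi, Lavi and Newman}\label{app:example}

In~\cite[Section~4.2]{BLN13} a player is called small if she demands only singletons. Once the small players can be matched, that auction takes a maximum matching of players to demanded singletons that covers them. If this leaves $n'$ players and $m'$ items unmatched and $2n'>m'$, it raises every cheapest item by $1$.

Take two items $x,y$ and two players, both with $v(x)=0$ and $v(y)=v(\{x,y\})=M=1$. At $p=0$ each player demands $\{y\}$ and $\{x,y\}$, so neither is small. A maximum matching leaves $n'=m'=1$, and both prices are raised to $1$. From then on $x$ has a positive price and lies in no demanded set, so no Walrasian equilibrium can be reached. The failure comes from the tie between $\{y\}$ and $\{x,y\}$, and a different treatment of ties may repair it. On this instance our auction raises only $y$ and stops at the Walrasian prices $(0,1)$.

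\end{document}
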